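# Optimal Nonlinear Shrinkage under Distribution Shift: A Linear Equation for the Robust Covariance-Precision Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust covariance and precision estimators optimize over a ball centered at the sample covariance matrix. In high dimension, this ball is a poor substitute for the ball around the true covariance matrix, where a shifted distribution would lie. We determine the eigenvalue shrinkage that is optimal against the latter ball, for Stein's loss and the Kullback-Leibler divergence. The problem reduces to estimation under a Rényi loss of order $a$. We prove that the Rényi oracle solves, up to a vanishing error, a *linear* system built from the sample eigenvalues alone. The system gives Stein's formula at $a=0$, recovers the Ledoit-Péché oracle at $a=1$, and gives new shrinkage rules at other orders. For Gaussian data with $p/n$ bounded away from one, its solution has excess loss $O(n^{-1/2})$ per dimension, uniformly over all covariance matrices. We deduce a tuning-free estimator that attains the robust oracle up to an explicit radius. Beyond a second explicit radius, no estimator can do so. We also show that the whole error spectrum of a shrinkage estimator can be estimated, which covers the joint covariance-precision model under bounded shifts.

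## 1. Introduction

Let $\widehat\Sigma=\sum_i\lambda_iv_iv_i^\top$ be the sample covariance matrix of $n$ observations in $\mathbb R^p$ with covariance matrix $\Sigma_0$. When $c=p/n$ is not small, the $\lambda_i$ are too dispersed. A Stein-type estimator keeps the $v_i$ and replaces the $\lambda_i$ by shrunk values $s_i$ (Stein, 1986).

Distributionally robust optimization (DRO) is one source of such estimators. Nguyen et al. (2022) treat the precision matrix, and Yue et al. (2024) the covariance matrix. Chen, Nguyen and Xu (2025) estimate both jointly and obtain a two-sided shrinkage, called SCOPE. Each of these models minimizes a worst-case loss over a divergence ball centered at a nominal estimate. Blanchet and Si (2019) and Chen et al. (2025) tune the radius to offset sampling error in fixed dimension.

A robust model should also protect against a change in the distribution. The relevant worst case is then taken around $\Sigma_0$. In fixed dimension the two centers merge as $n$ grows, but when $p$ is proportional to $n$ they do not. Which shrinkage is optimal against the ball around $\Sigma_0$, and can it be found from the data?

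The theory of optimal shrinkage does not answer this. Ledoit and Péché (2011) and Ledoit and Wolf (2012, 2018, 2021) handle losses whose oracle is a function of overlaps $v_i^\top f(\Sigma_0)v_i$. Lin and Pan (2024) prove rates for such overlaps under spectral regularity conditions, and Bodnar et al. (2026) develop higher-order rules for quadratic losses. A worst-case loss depends instead on the whole spectrum of the product of $\Sigma_0$ with a data-dependent matrix. Losses of that kind have been solved in the spiked model (Donoho et al., 2018; Donoho and Ghorbani, 2018). For general spectra, Tiomoko et al. (2019) minimize a loss estimate whose consistency is proved for arguments independent of the data. One can also simulate from an estimated population spectrum, as in Yekutieli et al. (2026), but this gives no formula and requires an ill-posed deconvolution.

**Contributions.** Our central finding is that the optimal eigenvalues under the Rényi loss of order $a$ are described by

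$$\Big(\frac{1-c}{\lambda_i}+\frac2n\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}\Big)s_i-\frac an\sum_{j\ne i}\frac{s_i-s_j}{\lambda_i-\lambda_j}=1,\qquad i=1,\dots,p.\tag{1}$$

Table 1 lists what the different orders mean.

| Order | Loss | Optimal shrinkage for general spectra |
|---|---|---|
| $a=0$ | Stein's loss, covariance matrix | Stein; Ledoit and Wolf |
| $0<a<1$ | Chernoff losses, including Bhattacharyya | This paper |
| $a=1$ | Stein's loss, precision matrix | Ledoit and Péché |
| $a>1$ | Worst-case Stein's loss under shift | This paper, up to an explicit order |

*Table 1: The losses covered by equation (1).*

- A smoothed version of (1) always has a unique solution. Its excess loss over the finite-sample oracle is $O(p/\sqrt n)$, with no assumption on the spectrum or the condition number of $\Sigma_0$ (Theorem 1).
- For a given shift radius, a one-dimensional search over $a$ attains the robust oracle and estimates its worst-case loss (Theorem 2). The usual DRO model can lose order $p$, whatever radius it uses, even when centered at the Ledoit-Péché oracle (Proposition 4).
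- Beyond an explicit radius, no estimator attains the robust oracle (Theorem 3).
- The error spectrum of any Stein-type estimator with bounded multipliers can be estimated consistently. This yields asymptotically optimal shrinkage for the joint model of Chen et al. under bounded shifts (Theorem 4 and Corollary 1).

Section 2 states the model and Section 3 constructs the estimators. Section 4 treats the radius, and Section 5 treats general ambiguity sets. Proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the vector of ones. The symbol $\operatorname{diag}$ maps a matrix to its diagonal and a vector to a diagonal matrix. We put $\psi(t)=t-1-\log t$. Conditional expectation given $\lambda=(\lambda_1,\dots,\lambda_p)$ is $\mathbb E_\lambda$.

## 2. Distributionally Robust Estimation around the Unknown Distribution

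**Assumption 1 (Sampling).** The vectors $\xi_1,\dots,\xi_n$ are independent $\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$, and $c=p/n\le\bar c<1$.

Write $\widehat\Sigma=\frac1n\sum_k\xi_k\xi_k^\top=V\Lambda V^\top$. Every positive definite Stein-type estimator has the form

$$\Sigma(d)=V\operatorname{diag}(\lambda_1d_1,\dots,\lambda_pd_p)V^\top,\qquad d\in\mathbb R^p_{++},$$

with precision estimator $\Sigma(d)^{-1}$. We call the $d_i$ multipliers.

Let $D(S,\Sigma_0)=\frac12\operatorname{Tr}\psi(\Sigma_0^{-1}S)$ be the Kullback-Leibler divergence. For a shift radius $\rho>0$, the *true robust loss* of a precision estimator $X$ and its oracle value are

$$\mathcal R_\rho(X)=\max_{S\succ0:\ D(S,\Sigma_0)\le\rho}\ \langle X,S\rangle-\log\det X,\qquad \mathcal R_\rho^\circ=\inf_d\mathcal R_\rho(\Sigma(d)^{-1}).$$

This is the Stein part of the SCOPE objective, with the ball centered at $\Sigma_0$. The oracle knows both $\Sigma_0$ and the sample.

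For $a\in\mathbb R$, define the Rényi loss

$$L_a(\Sigma)=\frac1{a(1-a)}\log\frac{\det(a\Sigma+(1-a)\Sigma_0)}{(\det\Sigma)^a(\det\Sigma_0)^{1-a}},$$

with value $+\infty$ unless $a\Sigma+(1-a)\Sigma_0\succ0$. This is the log-determinant divergence of Chebbi and Moakher (2012). For $a>0$, it is $2/a$ times the Rényi divergence of $\mathcal N(0,\Sigma_0)$ from $\mathcal N(0,\Sigma)$. Its limits

$$L_0(\Sigma)=\operatorname{Tr}\psi(\Sigma_0^{-1}\Sigma),\qquad L_1(\Sigma)=\operatorname{Tr}\psi(\Sigma_0\Sigma^{-1})$$

are Stein's losses for the covariance and precision matrices. The loss $L_{1/2}$ is eight times the Bhattacharyya distance and treats the two matrices symmetrically.

The familiar duality for entropy constraints (Hansen and Sargent, 2008) connects the robust and Rényi losses.

**Proposition 1 (Rényi reformulation).** For every $X\succ0$,

$$\mathcal R_\rho(X)=\log\det\Sigma_0+\inf_{a>1}\Big\{\frac{2\rho+pa\log a}{a-1}+aL_a\big((aX)^{-1}\big)\Big\}.$$

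We therefore study $L_a$ first. Put $\omega(c)=(1-\sqrt c)^2/(4\sqrt c)$, which decreases in $c$.

**Assumption 2 (Range of orders).** The set $\mathcal I$ is a compact interval with $[0,1]\subset\mathcal I\subset(-\omega(\bar c),\,1+\omega(\bar c))$.

Assumption 2 allows us to fix $0<\underline m<(1-\sqrt{\bar c})^2$ and $\overline m>(1+\sqrt{\bar c})^2$ such that

$$ax+(1-a)y>0\quad\text{for all }a\in\mathcal I\text{ and }x,y\in[\underline m,\overline m].\tag{2}$$

Constants $C$ depend only on $\bar c,\mathcal I,\underline m,\overline m$ and may change between lines. They never depend on $\Sigma_0$.

The matrix

$$M=\Lambda^{1/2}V^\top\Sigma_0^{-1}V\Lambda^{1/2}$$

has the spectrum of a white Wishart matrix. By Davidson and Szarek (2001, Theorem II.13), for every $t>0$,

$$\mathbb P\big(\operatorname{spec}(M^{1/2})\not\subset[1-\sqrt c-t,\ 1+\sqrt c+t]\big)\le2e^{-nt^2/2}.\tag{3}$$

Let $\mathcal M$ be the set of symmetric matrices with spectrum in $[\underline m,\overline m]$. The event $\mathcal E=\{M\in\mathcal M\}$ has probability at least $1-2e^{-n/C}$. We state risk bounds on $\mathcal E$, because $L_a$ can be infinite outside it.

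## 3. Representation and Characterization of the Estimators

### 3.1 The Oracle

**Proposition 2 (Properties of the oracle).**

(i) For every $a\in\mathbb R$, the function $d\mapsto L_a(\Sigma(d))$ has a unique minimizer $d_a^\circ$, which is a smooth function of $(a,M)$. The matrix $R=(aM+(1-a)\operatorname{diag}(d_a^\circ)^{-1})^{-1}$ satisfies

$$\operatorname{diag}R=d_a^\circ,\qquad\operatorname{diag}(MR)=\mathbf 1.\tag{4}$$

(ii) Let $a\in\mathcal I$ and $M\in\mathcal M$. Each $1/d^\circ_{a,i}$ lies between the extreme eigenvalues of $M$. The map $M\mapsto d_a^\circ$ is $C$-Lipschitz on $(\mathcal M,\|\cdot\|_F)$. For all $d\in[1/\overline m,1/\underline m]^p$,

$$L_a(\Sigma(d))-L_a(\Sigma(d_a^\circ))\le C\|d-d_a^\circ\|^2.$$

At $a=1$, condition (4) gives $s_i=v_i^\top\Sigma_0v_i$, which we call the Ledoit-Péché oracle. At $a=0$, it gives $s_i=1/v_i^\top\Sigma_0^{-1}v_i$. At every other order, (4) is a coupled nonlinear system involving all entries of the unknown matrix $M$.

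### 3.2 Quasi-closed Form of the Estimators

For a bandwidth $h\in[n^{-1/2},1]$, let

$$k_{ij}=\frac1n\,\frac{\lambda_i-\lambda_j}{(\lambda_i-\lambda_j)^2+h^2\lambda_i\lambda_j},\qquad b_i=\lambda_i\sum_jk_{ij}.$$

Similar smoothing is used by Bun et al. (2017) and Ledoit and Wolf (2022). Let $\bar b_i$ be the projection of $b_i$ onto $[c-\sqrt c,\,c+\sqrt c]$. Define the $p\times p$ matrix $\mathcal A_a$ by

$$(\mathcal A_ad)_i=\big(1-c+(2-a)\bar b_i\big)d_i+a\sum_jk_{ij}\lambda_jd_j.$$

With $s_i=\lambda_id_i$, the system $\mathcal A_ad=\mathbf 1$ is a regularized form of (1).

**Proposition 3 (Well-posedness).** For all $\lambda\in\mathbb R^p_{++}$, $a\in\mathcal I$ and $h\in[n^{-1/2},1]$, there are explicit weights $w\in[1/C,1]^p$ such that

$$\langle w\circ u,\mathcal A_au\rangle\ge\|u\|^2/C\qquad\text{for all }u\in\mathbb R^p.$$

In particular, $\mathcal A_a$ is invertible and $\|\mathcal A_a^{-1}\|\le C$.

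The estimator is defined as follows. Take $h=n^{-1/2}$ and set

$$d_a^\star=\text{the projection of }\mathcal A_a^{-1}\mathbf 1\text{ onto }\big[(1+\sqrt c)^{-2},(1-\sqrt c)^{-2}\big]^p,\qquad\Sigma_a^\star=\Sigma(d_a^\star).$$

It requires one eigendecomposition and one linear solve.

**Theorem 1 (Oracle inequality for Rényi losses).** Let Assumptions 1 and 2 hold. For every $\Sigma_0\succ0$ and every $a\in\mathcal I$,

$$\mathbb E\big[1_{\mathcal E}\|d_a^\star-d_a^\circ\|^2\big]\le\frac{Cp}{\sqrt n},\qquad\mathbb E\Big[1_{\mathcal E}\Big(L_a(\Sigma_a^\star)-\min_dL_a(\Sigma(d))\Big)\Big]\le\frac{Cp}{\sqrt n}.$$

The same bounds hold if $a$ is an $\mathcal I$-valued measurable function of $\lambda$.

For comparison, the loss of $\widehat\Sigma$ has order $p$ when $p$ is proportional to $n$.

The linearity has a short explanation. Let $R=(aM+Z)^{-1}$ with $Z$ diagonal, and put $r=\operatorname{diag}R$ and $\pi=\operatorname{diag}(MR)$. Integrating by parts over rotations of the sample eigenvectors eliminates $\Sigma_0$ and leaves

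$$\pi_i\approx(1-c+2b_i)r_i-a\sum_jk_{ij}(\lambda_ir_i\pi_j-\lambda_jr_j\pi_i).\tag{5}$$

Lemma 3 makes this precise. Equation (5) is quadratic in $(r,\pi)$. By (4), however, the oracle has $\pi=\mathbf 1$, so (5) becomes linear.

**Remark 1 (Formal limit).** This remark is interpretive and is not used below. Suppose the sample spectrum has a limiting density $\varrho$, and put

$$A(x)=\frac{1-c}x+(2-a)c\ \mathrm{p.v.}\!\int\frac{\varrho(y)}{x-y}\,dy,\qquad\vartheta(x)=\arg\big(A(x)+\mathrm i\pi ac\varrho(x)\big).$$

Then (1) becomes a singular integral equation of Carleman type, with formal solution

$$s(x)=\frac{\exp\big(\frac1\pi\,\mathrm{p.v.}\!\int\frac{\vartheta(y)}{y-x}\,dy\big)}{|A(x)+\mathrm i\pi ac\varrho(x)|}.$$

This reduces to Stein's formula at $a=0$ and to the Ledoit-Péché formula at $a=1$.

## 4. Optimal Robust Shrinkage and the Critical Radius

Proposition 1 leaves the order $a$ to be chosen, and its objective involves $\Sigma_0$. We recover that objective by integrating observable log-determinants along the family $\Sigma_a^\star$.

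Let $a_\rho>1$ solve $p\,\psi(a_\rho)=2\rho$. Define

$$\widehat U(a)=p+\frac1{a-1}\Big(2\rho+\int_1^a\log\det(t\Sigma_t^\star)\,dt\Big).$$

Let $a^\star$ be the smallest minimizer of $\widehat U$ on $(1,a_\rho]$, and put $X^\star=(a^\star\Sigma^\star_{a^\star})^{-1}$.

**Theorem 2 (Attainment of the robust oracle).** Let Assumptions 1 and 2 hold, and suppose $a_\rho\in\mathcal I$. For every $\Sigma_0\succ0$,

$$\mathbb E\Big[1_{\mathcal E}\Big(\mathcal R_\rho(X^\star)-\mathcal R_\rho^\circ+\big|\widehat U(a^\star)-\mathcal R_\rho^\circ\big|\Big)\Big]\le Cp\,n^{-1/4}.$$

Thus $\widehat U(a^\star)$ also estimates the true worst-case loss of $X^\star$.

The usual approach replaces $\Sigma_0$ in $\mathcal R_\rho$ by a nominal matrix. By affine invariance, its solution is a multiple of the inverse nominal matrix, whatever radius is used. The next result shows that rescaling is not enough.

**Proposition 4 (Suboptimality of plug-in models).** Let Assumptions 1 and 2 hold, let $p/n$ converge to a positive limit, and keep $a_\rho\in\mathcal I$ fixed. There are $\epsilon>0$ and a sequence of matrices $\Sigma_0$ such that, with probability tending to one,

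$$\inf_{t>0}\mathcal R_\rho(t\widetilde\Sigma^{-1})\ge\mathcal R_\rho^\circ+\epsilon p$$

both for $\widetilde\Sigma=\widehat\Sigma$ and for the Ledoit-Péché oracle $\widetilde\Sigma=\Sigma(d_1^\circ)$.

Some restriction on the radius in Theorem 2 is necessary. With a large budget, the adversary concentrates part of the shift on a direction that the sample cannot detect.

**Theorem 3 (Impossibility beyond a critical radius).** Let $p/n\to c\in(0,1)$, and keep $a_\rho>1+c^{-1/2}$ fixed. There is $\epsilon>0$ such that, for all large $n$, every estimator $X$, whether Stein-type or not, satisfies

$$\sup_{I\preceq\Sigma_0\preceq2I}\mathbb P\big(\mathcal R_\rho(X)-\mathcal R_\rho^\circ\ge\epsilon p\big)\ge\epsilon.$$

The oracle is therefore attainable when $a_\rho-1<\omega(c)$ and unattainable when $a_\rho-1>c^{-1/2}$. For small $c$, these thresholds correspond to radii of about $\sqrt{np}/8$ and $\sqrt{np}/2$.

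## 5. General Ambiguity Sets and the Joint Model

Equation (5) also holds away from the oracle, so it can be used to evaluate other Stein-type estimators. For $y\in[-1,1]^p$, let $\nu_y$ be the empirical eigenvalue distribution of $V\operatorname{diag}(y_i/\lambda_i)V^\top\Sigma_0$. When $y_i$ is proportional to $1/d_i$, this is the spectrum of $\Sigma(d)^{-1}\Sigma_0$, up to scale. Let $W_1$ denote the 1-Wasserstein distance.

**Theorem 4 (Estimation of the error spectrum).** Under Assumption 1, there are probability measures $\widehat\nu_y$, computed from $(\lambda,y)$, and a sequence $\delta_n\to0$ such that

$$\mathbb E\big[1_{\mathcal E}W_1(\widehat\nu_y,\nu_y)\big]\le\delta_n$$

for all $p\le\bar cn$, all $\Sigma_0\succ0$ and all measurable $y=y(\lambda)\in[-1,1]^p$.

Fix $K\ge1$ and a nonempty set $\mathcal T\subset\{0\preceq T\preceq KI\}$ invariant under orthogonal conjugation. Put $\mathcal U=\Sigma_0^{1/2}\mathcal T\Sigma_0^{1/2}$. Examples are Kullback-Leibler and symmetrized Stein balls of any radius, intersected with $\{S\preceq K\Sigma_0\}$. With $\Sigma=\Sigma(d)$ and $X=\Sigma^{-1}$, the joint objective of Chen et al. (2025) over this set is

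$$\mathcal J(d)=\sup_{S\in\mathcal U}\ -\log\det X+\langle X,S\rangle+\frac\tau2\big(\|\Sigma\|_F^2-2\langle\Sigma,S\rangle\big).$$

**Corollary 1 (Optimal shrinkage for the joint model).** There is a statistic $\widehat d(\lambda)\in[1/K,K]^p$ such that, whenever $0\le\tau\|\Sigma_0\|^2\le K$,

$$\mathbb E\big[1_{\mathcal E}\big(\mathcal J(\widehat d)-\mathcal J(d')\big)\big]\le C_K\,p\,\delta_n$$

for every rule $d'(\lambda)\in[1/K,K]^p$, including rules that depend on $\Sigma_0$. The same holds for any loss $\operatorname{Tr}\ell(\Sigma(d)^{-1}\Sigma_0)$ with $\ell$ locally Lipschitz on $(0,\infty)$, with a constant that also depends on $\ell$.

The choice $\ell=\log^2$ gives the squared Fisher-Rao distance, up to a constant factor.

## 6. Concluding Remarks

Stein's rule, the Ledoit-Péché rule and optimal shrinkage under Kullback-Leibler shift all solve one family of linear equations. Protection against shift changes the shape of the optimal shrinkage, so it cannot in general be obtained by rescaling the non-robust optimum.

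Our results require Gaussian data and $p/n$ bounded away from one. We do not claim that the rates are optimal. The exact critical radius between Theorems 2 and 3 remains open. Corollary 1 gives neither an explicit rate nor an efficient algorithm.

# Appendix

## A. Side Results

Give the sample eigenpairs a uniformly random order and random signs. With respect to Haar measure times Lebesgue measure, $(V,\lambda)$ then has density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\lambda_i^{(n-p-1)/2}\ e^{-n\operatorname{Tr}M/2}\tag{6}$$

(Muirhead, 1982, Section 3.2). Put

$$x_i=\log\lambda_i,\qquad t_{ij}=\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j},\qquad\widehat m_i=1-c+2b_i,$$

$$\chi_{ij}=1-nk_{ij}(\lambda_i-\lambda_j)=\frac{h^2\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2+h^2\lambda_i\lambda_j}\in(0,1].$$

Let $\mathsf D_j=2\,\partial/\partial x_j$. For $i\ne j$, let $\partial_{ij}$ be the derivative at $s=0$ along

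$$V\mapsto V\exp\Big(s\,\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j}(e_je_i^\top-e_ie_j^\top)\Big).$$

Then $\mathsf D_jM_{jj}=2M_{jj}$, and

$$\partial_{ij}M=E_{ij}^\top M+ME_{ij},\qquad E_{ij}=\frac{\lambda_ie_je_i^\top-\lambda_je_ie_j^\top}{\lambda_i+\lambda_j}.\tag{7}$$

The first identity below is a Schwinger-Dyson identity, as in Collins et al. (2009). The second is a form of the Stein-Haff identity (Haff, 1979).

**Lemma 1 (Integration by parts).** If $g$ is Lipschitz in $V$, then

$$\mathbb E_\lambda[nt_{ij}M_{ij}g]=\mathbb E_\lambda[\partial_{ij}g].\tag{8}$$

If $g$ is smooth, and $g$ and $\mathsf D_jg$ are bounded by a polynomial in $\|M\|$, then

$$\mathbb E[(M_{jj}-1)g]=\frac1n\mathbb E\Big[\mathsf D_jg+g\sum_{l\ne j}t_{jl}^{-1}\Big].\tag{9}$$

*Proof.* Identity (8) follows from Haar invariance and $\partial_{ij}\operatorname{Tr}M=2t_{ij}M_{ij}$.

In the coordinates $x$, the density (6) is locally Lipschitz and decays at least exponentially in each coordinate. Applying $\mathsf D_j$ to its logarithm gives $n-nM_{jj}+\sum_{l\ne j}t_{jl}^{-1}$. The Vandermonde factor makes each $t_{jl}^{-1}$ integrable. Integration by parts in $x_j$ gives (9). ∎

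The next lemma replaces the spectral regularity assumptions that are usual in this area.

**Lemma 2 (Near-diagonal entries).** For $h\in[n^{-1/2},1]$,

$$\mathbb E\Big[\sum_{i\ne j}\chi_{ij}M_{ij}^2+\sum_i(M_{ii}-\widehat m_i)^2\Big]\le Cph.$$

*Proof.* For $x\in\mathbb R$ and $0<\eta<\pi$, define real quantities $\alpha_j,\phi_j,H,P$ by

$$f_j=\coth\frac{x-x_j+\mathrm i\eta}2=\alpha_j-\mathrm i\phi_j,\qquad F=\frac1n\sum_jf_j=H-\mathrm iP.$$

Here $\phi_j=\sin\eta/(\cosh(x-x_j)-\cos\eta)>0$ and $\int\phi_j\,dx\le2\pi$. We use the elementary identities

$$\mathsf D_jf_j=f_j^2-1,\qquad\frac{f_j-f_l}{t_{jl}}=f_jf_l-1,\qquad\sum_j(f_j^2-1)=-2nF',\tag{10}$$

where $F'$ is the derivative in $x+\mathrm i\eta$. Put $\Delta_j=M_{jj}-1-H$ and

$$Q=\sum_j\phi_j^2\Delta_j^2+\sum_{j\ne l}\phi_j\phi_lM_{jl}^2.$$

**Step 1: a pointwise bound.** Let $\frac12n^{-1/2}\le\eta\le2$. Then $|f_j|^2\le4/\eta^2\le16n$.

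Identity (8) with $g=M_{jl}$ gives

$$2n\,\mathbb E_\lambda M_{jl}^2=\mathbb E_\lambda\big[M_{jj}+M_{ll}-(\Delta_j-\Delta_l)/t_{jl}\big].$$

Apply this to the second sum in $Q$. Apply (9) with $g=\phi_j^2\Delta_j$ to the first sum. By (10), we have $\mathsf D_j\phi_j=2\alpha_j\phi_j$ and

$$\frac1n\sum_{l\ne j}\frac{\phi_j-\phi_l}{t_{jl}}=\alpha_jP+\phi_jH-\frac2n\alpha_j\phi_j.$$

The singular terms therefore cancel, leaving

$$\mathbb EQ=\mathbb E\Big[P\sum_j\alpha_j\phi_j\Delta_j+\frac1n\sum_{j\ne l}\phi_j\phi_lM_{jj}+\frac1n\sum_j\phi_j^2(2\alpha_j\Delta_j+\mathsf D_j\Delta_j)\Big].\tag{11}$$

We have $\sum_j\phi_j^2\le n^2P^2$, $|\mathsf D_j\Delta_j|\le2\|M\|+C$ and $2|\alpha_j\Delta_j|/n\le\Delta_j^2/2+C/n$. So the last two sums in (11) together are at most $Q/2+Cn(1+\|M\|)P^2$.

For the first sum, apply (9) with $g=P\alpha_j\phi_j=-\frac P2\operatorname{Im}f_j^2$. Symmetrization and (10) give

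$$\frac1n\sum_{j\ne l}\frac{f_j^2}{t_{jl}}-H\sum_j(f_j^2-1)=2\mathrm inPF'-\frac1n\sum_jf_j(f_j^2-1).$$

Since $\operatorname{Re}F'=-\partial_\eta P$, it follows that

$$\mathbb E\Big[P\sum_j\alpha_j\phi_j\Delta_j\Big]=\mathbb E\Big[nP^2\partial_\eta P-\frac P{2n}\sum_j\operatorname{Im}\big(f_j^3-f_j\big)+\frac2{n^2}\sum_j\alpha_j^2\phi_j^2\Big].$$

The last two terms are at most $CnP^2$, because $|\operatorname{Im}f_j^3|\le3|f_j|^2\phi_j$. Hence

$$\tfrac12\mathbb EQ\le n\,\mathbb E[P^2\partial_\eta P]+Cn\,\mathbb E[(1+\|M\|)P^2].\tag{12}$$

**Step 2: integration in $x$.** The function $P$ is positive and harmonic on the strip $0<\eta<\pi$, and it decays exponentially in $x$. Thus

$$\partial_\eta^2\int P^3dx=6\int P|\nabla P|^2dx\ge0.$$

The integral $\int P^3dx$ is nonnegative, convex in $\eta$, and tends to zero as $\eta\to\pi$. So $J(\eta)=\mathbb E\int P^3dx$ is nonincreasing.

We have $\int P\,dx\le2\pi c$. The Cauchy-Schwarz inequality and (3) give

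$$\mathbb E\Big[(1+\|M\|)\int P^2dx\Big]\le C\sqrt{cJ}.$$

The deterministic bounds $P\le2/\eta$ and $|F'|\le C/\eta^2$ justify differentiating $J$ under the integrals. Integrating (12) yields

$$0\le\tfrac12\mathbb E\int Q\,dx\le\tfrac n3J'(\eta)+Cn\sqrt{cJ(\eta)}.$$

In particular, $-(\sqrt J)'\le C\sqrt c$. Since $J(2)\le Cc$, we get $J\le Cc$ on $[\frac12n^{-1/2},2]$. Using $J'\le0$, we conclude that on this interval

$$\mathbb E\int Q\,dx\le Cp,\qquad\mathbb E\int P^2dx\le Cc.\tag{13}$$

**Step 3: conclusion.** Choose $\eta\le\pi/3$ with $h^2=2(1-\cos\eta)$, so that $h\le\eta\le2h$. At $x=x_i$, we have $\phi_j=\chi_{ij}\cot(\eta/2)$. Also $|\partial_x\log\phi_j|=|\alpha_j|\le2/\eta$. Integrating over $|x-x_i|\le\eta$ shows that $\chi_{ij}\le C\eta\int\phi_i\phi_j\,dx$. By (13),

$$\mathbb E\sum_{i\ne j}\chi_{ij}M_{ij}^2\le Cph,\qquad\mathbb E\,\frac1n\sum_{i,j}\chi_{ij}\le Cph.\tag{14}$$

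The function $\Delta_i$ is harmonic in $(x,\eta)$. On the disk of radius $\eta/2$ about $(x_i,\eta)$, we have $\phi_i\ge1/(C\eta)$. The mean value property and (13) give

$$\mathbb E\sum_i\Delta_i(x_i,\eta)^2\le C\int_{\eta/2}^{3\eta/2}\mathbb E\int Q(x,\eta')\,dx\,d\eta'\le Cph.$$

Finally,

$$1+H(x_i,\eta)=1+\sum_jk_{ij}(\lambda_i+\lambda_j)=\widehat m_i+\frac1n\sum_j\chi_{ij}.$$

The last term lies in $[0,1]$, so (14) bounds the expected sum of its squares by $Cph$. ∎

Let $\delta$ be the largest distance from an eigenvalue of $M$ to $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Define

$$\varepsilon_h=ph+\mathbb E_\lambda\Big[\sum_{i\ne j}\chi_{ij}M_{ij}^2+\sum_i(M_{ii}-\widehat m_i)^2+p\delta^2+n^6(1+\|M\|)^21_{\mathcal E^c}\Big].$$

By (3), $\mathbb E\delta^2\le C/n$. Also $2|b_i-\bar b_i|\le|\widehat m_i-M_{ii}|+\delta$. Together with Lemma 2 and (3), these give

$$\mathbb E\varepsilon_h\le Cph,\qquad\|b-\bar b\|^2\le\varepsilon_h.\tag{15}$$

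Let $\widetilde M$ be the Frobenius projection of $M$ onto the convex set $\mathcal M$. It is a 1-Lipschitz function of $M$, and it equals $M$ on $\mathcal E$.

**Lemma 3 (Row equation).** Fix $\lambda$ and $a\in\mathcal I$. Let $z\in\mathbb C^p$ and $g\in\mathbb R^p$ be $B$-Lipschitz functions of $\widetilde M$. Suppose that $R=(a\widetilde M+\operatorname{diag}z)^{-1}$ always satisfies $\|R\|\le B$. Put $r=\operatorname{diag}R$, $\pi=\operatorname{diag}(\widetilde MR)$ and

$$\Gamma_i=\pi_i-\widehat m_ir_i+a\sum_jk_{ij}(\lambda_ir_i\pi_j-\lambda_jr_j\pi_i).$$

Then

$$\Big|\mathbb E_\lambda\sum_ig_i\Gamma_i\Big|\le C_B\Big(\varepsilon_h+\sqrt{\varepsilon_h\,\mathbb E_\lambda\|g\|^2}\Big).$$

*Proof.* Constants here may depend on $B$. Put $K_{ij}=k_{ij}(\lambda_i+\lambda_j)$. Then $nK_{ij}t_{ij}=1-\chi_{ij}$ and $|K_{ij}|\le C/(nh)\le Ch$. Since $R$ is symmetric,

$$(MR)_{ii}-\widehat m_ir_i=(M_{ii}-\widehat m_i)r_i+\sum_{j\ne i}\chi_{ij}M_{ij}R_{ij}+\sum_{j\ne i}nK_{ij}t_{ij}M_{ij}R_{ij}.$$

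Multiply by $g_i$, sum over $i$, and take $\mathbb E_\lambda$. The rows of $R$ have norm at most $B$. So the first two terms on the right contribute at most $C\sqrt{\varepsilon_h\mathbb E_\lambda\|g\|^2}$. By (8), the third contributes

$$\mathbb E_\lambda\sum_{i\ne j}K_{ij}\big(R_{ij}\,\partial_{ij}g_i+g_i\,\partial_{ij}R_{ij}\big).\tag{16}$$

On $\mathcal E^c$, the integrand of (16), the sum $\sum_ig_i(MR)_{ii}$, and each of the three parts of $\sum_ig_i\Gamma_i$ are at most $Cn^3(1+\|M\|)(1+\|g\|)$ in modulus. The last term of $\varepsilon_h$ absorbs these contributions.

It remains to evaluate (16) on $\mathcal E$. There $\widetilde M=M$, and their derivatives in $V$ agree almost everywhere. By (7), every $B$-Lipschitz scalar function $\varphi$ of $\widetilde M$ satisfies

$$\Big|\sum_{i\ne j}\beta_{ij}\partial_{ij}\varphi\Big|\le C\|\beta\|_F\tag{17}$$

for every array $\beta$. Applying (17) to each $g_i$ separately bounds the first part of (16) by $Cph$.

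For the second part, differentiate the inverse and use (7):

$$K_{ij}\partial_{ij}R_{ij}=-ak_{ij}(\lambda_ir_i\pi_j-\lambda_jr_j\pi_i)-ak_{ij}R_{ij}\big(\lambda_i(RM)_{ij}-\lambda_j(MR)_{ij}\big)-K_{ij}\sum_lR_{il}R_{lj}\,\partial_{ij}z_l.$$

The first term cancels the sum in $\Gamma_i$. The second, summed over $j$, is at most $Ch$ in modulus, so it contributes at most $Ch\sqrt p\,\|g\|$. Applying (17) to each $z_l$ bounds the contribution of the third by

$$Ch\sum_l\Big(\sum_ig_i^2|R_{il}|^2\Big)^{1/2}\le Ch\sqrt p\,\|g\|.$$

Since $h\sqrt p\le\sqrt{\varepsilon_h}$, the lemma follows. ∎

## B. Proofs

### B.1 Proof of Proposition 1

The point $S=\Sigma_0$ is strictly feasible, so strong duality holds. For the multiplier $2/\beta$, the Lagrangian is bounded exactly when $\beta X\prec\Sigma_0^{-1}$. It is then maximized at $S=(\Sigma_0^{-1}-\beta X)^{-1}$. Taking the infimum over these $\beta>0$ gives

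$$\mathcal R_\rho(X)=\inf_\beta\ \frac{2\rho-\log\det(I-\beta X\Sigma_0)}\beta-\log\det X.\tag{18}$$

Substitute $\beta=a-1$ and $X=(a\Sigma)^{-1}$. Then $I-\beta X\Sigma_0=(a\Sigma)^{-1}(a\Sigma+(1-a)\Sigma_0)$, which gives the claim. ∎

### B.2 Proof of Proposition 2

**Part (i).** Put $N=\operatorname{diag}(d)^{1/2}M\operatorname{diag}(d)^{1/2}$ and $G=(aN+(1-a)I)^{-1}$. Then $L_a(\Sigma(d))=\operatorname{Tr}\ell_a(N)$, where

$$\ell_a(t)=\frac{\log(at+1-a)-a\log t}{a(1-a)}.$$

This function is nonnegative and tends to infinity at both ends of its domain. So a minimizer exists.

The effective domain is convex in $\log d$. For $a\in[0,1]$, it is the whole space. For $a>1$, it is convex and downward closed in $(1/d_i)_i$. For $a<0$, it is convex and downward closed in $d$. In both cases it is closed under geometric means.

Differentiation in $\log d$ gives the gradient $\operatorname{diag}(NG-G)$ and the Hessian $G\circ(NG)$. The Hessian is a principal submatrix of $G\otimes NG$, so it is positive definite. The minimizer is therefore unique, and it is smooth by the implicit function theorem.

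Since $aNG+(1-a)G=I$, the first-order condition is

$$\operatorname{diag}G=\operatorname{diag}(NG)=\mathbf 1.\tag{19}$$

This is (4), because $R=\operatorname{diag}(d)^{1/2}G\operatorname{diag}(d)^{1/2}$.

**Part (ii).** Let $m_1\le m_2$ be the extreme eigenvalues of $M$, and write $d=d_a^\circ$.

Suppose $a>0$. Inverting $R^{-1}\preceq am_2I+(1-a)\operatorname{diag}(d)^{-1}$ and using $R_{ii}=d_i$ gives $1/d_i\le m_2$. By (2), the matrix $am_1I+(1-a)\operatorname{diag}(d)^{-1}$ is then positive definite. It is a lower bound for $R^{-1}$, and inverting gives $1/d_i\ge m_1$. For $a<0$, exchange the roles of $m_1$ and $m_2$. For $a=0$, we have $1/d_i=M_{ii}$.

For $M\in\mathcal M$ and $d\in[1/\overline m,1/\underline m]^p$, condition (2) places the spectra of $G$, $NG$ and the Hessian in $[1/C,C]$. The gradient is $C$-Lipschitz in $M$. Implicit differentiation gives the Lipschitz bound, and Taylor's theorem gives the quadratic bound. ∎

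### B.3 Proof of Proposition 3

The coefficient $A_i=1-c+(2-a)\bar b_i$ lies between the two numbers $(1\pm\sqrt c)(1\pm(1-a)\sqrt c)$. Since $-\omega(c)<a<1+\omega(c)$, we have $A_i\ge\frac34(1-\sqrt c)^2$.

The matrix $\chi$ is positive semidefinite. Indeed,

$$\chi_{ij}=\frac{h^2}2\sum_{l\ge0}\Big(1-\frac{h^2}2\Big)^l\Big(\frac{2\lambda_i\lambda_j}{\lambda_i^2+\lambda_j^2}\Big)^{l+1},$$

and entrywise powers of a positive semidefinite Cauchy matrix are positive semidefinite.

For $t\ge0$, let $\mu_i(t)=\lambda_i/(\lambda_i+t)$. Then $\mu_i\lambda_j-\mu_j\lambda_i=-\mu_i\mu_j(\lambda_i-\lambda_j)$. Since $k$ is antisymmetric,

$$\sum_{i,j}\mu_iu_i\,k_{ij}\lambda_ju_j=-\frac1{2n}\sum_{i,j}(1-\chi_{ij})\mu_iu_i\,\mu_ju_j.\tag{20}$$

**Case $a<0$.** Take $w=\mathbf 1$ and $t=0$. Since $\|\chi\|\le p$, the product of $a$ and (20) is at least

$$-\tfrac12|a|c\|u\|^2\ge-\tfrac18(1-\sqrt c)^2\|u\|^2.$$

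The lower bound on $A_i$ proves the claim.

**Case $a\ge0$.** For a constant $L>0$, put $\zeta(t)=\exp(-\frac Ln\sum_j\mu_j(t))$ and

$$w_i=\zeta(0)+\int_0^\infty\zeta'\mu_i\,dt=\int_0^\infty\zeta|\mu_i'|\,dt\in[e^{-L},1].$$

Let $\Theta=\sum_i\mu_iu_i$. By (20) and $\chi\succeq0$,

$$\sum_{i,j}w_iu_ik_{ij}\lambda_ju_j\ge-\frac Z{2n},\qquad Z=\zeta(0)\Theta(0)^2+\int\zeta'\Theta^2=-2\int\zeta\Theta\Theta'.$$

Now $\zeta'=\frac Ln\zeta\sum_i|\mu_i'|$ and $(\Theta')^2\le(\sum_i|\mu_i'|)(\sum_i|\mu_i'|u_i^2)$. The Cauchy-Schwarz inequality gives

$$Z\le2(nZ/L)^{1/2}\Big(\sum_iw_iu_i^2\Big)^{1/2}.$$

Hence $Z\le\frac{4n}L\sum_iw_iu_i^2$, and

$$\langle w\circ u,\mathcal A_au\rangle\ge\Big(\tfrac34(1-\sqrt c)^2-\frac{2a}L\Big)\sum_iw_iu_i^2.$$

Take $L=8(1-\sqrt{\bar c})^{-2}\max\mathcal I$. ∎

### B.4 Proof of Theorem 1

Condition on $\lambda$, and let $h=n^{-1/2}$. Let $d$ be the oracle of Proposition 2 evaluated at $\widetilde M$, so that $d=d_a^\circ$ on $\mathcal E$. Put $u=d-\mathcal A_a^{-1}\mathbf 1$.

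Apply Lemma 3 with $z_i=(1-a)/d_i$ and $g=w\circ u$. Its hypotheses hold by Proposition 2(ii) and (2). By (4), we have $r=d$ and $\pi=\mathbf 1$. Therefore

$$\mathcal A_au=-\Gamma+(2-a)(\bar b-b)\circ d.$$

Take the inner product with $g$. Proposition 3, Lemma 3 and (15) give

$$\mathbb E_\lambda\|u\|^2\le C\Big(\varepsilon_h+\sqrt{\varepsilon_h\mathbb E_\lambda\|u\|^2}\Big).$$

Hence $\mathbb E_\lambda\|u\|^2\le C\varepsilon_h$.

By Proposition 2(ii), $d$ is within distance $C\sqrt p\,\delta$ of the box that defines $d_a^\star$. Projection onto this box is a contraction. Consequently, for all $a\in\mathcal I$,

$$\mathbb E_\lambda\Big[1_{\mathcal E}\Big(\|d_a^\star-d_a^\circ\|^2+\|\mathcal A_a^{-1}\mathbf 1-d_a^\circ\|^2\Big)\Big]\le C\varepsilon_h.\tag{21}$$

The right side does not depend on $a$, so $a$ may be a function of $\lambda$. Taking expectations and using (15) gives the first bound. Proposition 2(ii) gives the second. ∎

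### B.5 Proof of Theorem 2

**Step 1: the oracle value.** For $a=1+\beta$, let $U(a)$ be the minimum of the objective in (18) over Stein-type $X$. Then $\mathcal R_\rho^\circ=\inf_{a>1}U(a)$. By Section B.1, the minimum defining $U(a)$ is attained at $X_a=(a\Sigma(d_a^\circ))^{-1}$.

Put $\gamma(a)=-\log\det X_a$. Substituting $Y=\beta X$ gives

$$U(a)=\frac{2\rho+\Phi(\beta)}\beta+p\log\beta,\qquad\Phi(\beta)=\min_Y\big\{-\beta\log\det Y-\log\det(I-Y\Sigma_0)\big\}.$$

The envelope theorem gives $\Phi'(\beta)=\gamma(1+\beta)-p\log\beta$. Also $\Phi(0+)=0$, because $X_a$ converges to a positive definite matrix as $a\downarrow1$. Integrating, we obtain

$$U(a)=p+\frac1{a-1}\Big(2\rho+\int_1^a\gamma(t)\,dt\Big).\tag{22}$$

**Step 2: the oracle order.** The objective in (18) is $-\log\det X$ plus a supremum of affine functions of $(X,1/\beta)$. So $U$ is convex in $1/\beta$. The envelope theorem gives

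$$U'(a)=\frac{2D(S_a,\Sigma_0)-2\rho}{\beta^2},\qquad S_a=(\Sigma_0^{-1}-\beta X_a)^{-1}.$$

The matrix $\Sigma_0^{-1}S_a$ is similar to $I+\beta G$, with $G$ as in Section B.2. By (19), $\operatorname{Tr}G=p$. Jensen's inequality and $\psi(1+t)\le t^2/2$ for $t\ge0$ give

$$p\,\psi(a)\le2D(S_a,\Sigma_0)\le\tfrac12\beta^2\|G\|_F^2.$$

Thus $U'(a_\rho)\ge0$. Since $U(a)\to\infty$ as $a\downarrow1$, there is a global minimizer $a^\circ\in(1,a_\rho]$ with $U'(a^\circ)=0$. On $\mathcal E$, the upper bound gives $p\psi(a_\rho)\le Cp(a^\circ-1)^2$. Hence $a^\circ-1\ge(a_\rho-1)/C$.

**Step 3: comparison.** Let $\sigma(t)=1_{\mathcal E}|\gamma(t)-\log\det(t\Sigma_t^\star)|$. By (21), $\mathbb E_\lambda\sigma(t)\le C\sqrt{p\varepsilon_h}$ for $1\le t\le a_\rho$. On $\mathcal E$, formula (22) and Step 2 give

$$|U-\widehat U|(a^\star)\le\frac1{a^\star-1}\int_1^{a^\star}\sigma,\qquad|U-\widehat U|(a^\circ)\le\frac C{a_\rho-1}\int_1^{a_\rho}\sigma.$$

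Since $a^\star$ is a function of $\lambda$, both right sides have expectation at most $Cpn^{-1/4}$.

We also have $U(a^\circ)\le U(a^\star)$ and $\widehat U(a^\star)\le\widehat U(a^\circ)$. So both $U(a^\star)$ and $\widehat U(a^\star)$ differ from $\mathcal R_\rho^\circ=U(a^\circ)$ by at most the sum of these two errors. Finally, Proposition 1 gives

$$\mathcal R_\rho(X^\star)\le U(a^\star)+a^\star\big[L_{a^\star}(\Sigma_{a^\star}^\star)-L_{a^\star}(\Sigma(d_{a^\star}^\circ))\big],$$

and Theorem 1 bounds the last term. ∎

### B.6 Proof of Proposition 4

Constants here may also depend on $a_\rho$ and the limit of $p/n$. Take $\Sigma_0=\operatorname{diag}(e^n,e^{2n},\dots,e^{pn})$ and order the $\lambda_i$ increasingly.

On $\mathcal E$, we have $\lambda_{i+1}/\lambda_i\ge e^n/C$. Up to errors $O(e^{-n})$, it follows that $\bar b_i=(i-1)/n$ and $k_{ij}\lambda_j=-1_{\{j>i\}}/n$. By Proposition 3, $\mathcal A_a^{-1}\mathbf 1$ is within $o(1)$ of the solution $d^{(a)}$ of the resulting triangular system. Subtracting consecutive equations gives

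$$\frac{d_i^{(a)}}{d_{i+1}^{(a)}}=1+\frac2{n-p+(2-a)(i-1)}.$$

The function $\log\det(t\Sigma_t^\star)$ varies by at most $Cp$ on $[1,a_\rho]$. So $\widehat U(a^\star)\le\widehat U(a_\rho)$ implies $a^\star-1\ge1/C$. Consequently, both

$$\log d_i^{(a^\star)}\qquad\text{and}\qquad\log\big(d_i^{(a^\star)}/d_i^{(1)}\big)$$

decrease by at least $(i-1)/(Cn^2)$ at step $i$. For each sequence, every value in the first third exceeds every value in the last third by $1/C$.

The function $\mathcal R_\rho+\log\det$ is convex, and $X_{a^\circ}$ minimizes $\mathcal R_\rho$ among Stein-type matrices. Therefore every Stein-type $X$ satisfies

$$\mathcal R_\rho(X)-\mathcal R_\rho^\circ\ge\operatorname{Tr}\psi(XX_{a^\circ}^{-1}).\tag{23}$$

By (23) and Theorem 2, all but $o_P(p)$ eigenvalues of $X^\star X_{a^\circ}^{-1}$ are $1+o(1)$. By (21), we may replace $d^\star_{a^\star}$ by $d^{(a^\star)}$ and $d_1^\circ$ by $d^{(1)}$, with error $o(1)$ outside $o_P(p)$ indices.

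Thus, with probability tending to one, for every $t>0$ at least $p/4$ eigenvalues of $t\widetilde\Sigma^{-1}X_{a^\circ}^{-1}$ have a logarithm of modulus at least $1/C$. Inequality (23) completes the proof. ∎

### B.7 Proof of Theorem 3

We use a spike below the detection threshold, with the second-moment method (Onatski et al., 2013; Perry et al., 2018). Write $a=a_\rho$ and fix $\theta$ with $1/(a-1)<\theta<\sqrt c$.

Suppose the theorem fails. Then, along a subsequence, there are estimators $X$ with $\mathcal R_\rho(X)-\mathcal R_\rho^\circ\le o_P(p)$, uniformly over $I\preceq\Sigma_0\preceq2I$.

**Step 1: the null model.** Let $\Sigma_0=I$, with expectation $\mathbb E_0$. Since $S=aI$ is feasible,

$$\mathcal R_\rho(X)\ge p(1+\log a)+\operatorname{Tr}\psi(aX).$$

By Jensen's inequality, every feasible $S$ has trace at most $ap$. So $\mathcal R_\rho(I/a)=p(1+\log a)$, and hence $\operatorname{Tr}\psi(aX)=o_P(p)$.

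Let $B$ be the positive part of $I-aX$. Then $\|B\|_F^2\le\min\{p,\,2\operatorname{Tr}\psi(aX)\}$, so $\mathbb E_0\|B\|_F^2=o(p)$.

**Step 2: a hidden spike.** Let $\Sigma_0=I+\theta vv^\top$ with $v$ uniform on the unit sphere. Let $\mathcal L_v$ be the likelihood ratio with respect to the null model. A Gaussian integral gives

$$\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=(1-\theta^2u^2)^{-n/2},\qquad u=\langle v,v'\rangle.$$

For independent $v,v'$, the density of $u$ is at most $C\sqrt p\,(1-u^2)^{(p-3)/2}$. Also $1-\theta^2u^2\ge(1-u^2)^{\theta^2}$. Since $\theta^2<c$, integration gives

$$\mathbb E_0\Big(\int\mathcal L_v\,dv\Big)^2=O(1),\qquad\mathbb E_0\Big\|\int vv^\top\mathcal L_v\,dv\Big\|_F^2=O(1/p).$$

By the Cauchy-Schwarz inequality, under the spiked mixture we still have $\operatorname{Tr}\psi(aX)=o_P(p)$, and moreover $\mathbb E[v^\top Bv]\to0$. Using Jensen's inequality for the trace, we obtain

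$$\operatorname{Tr}X=p/a+o_P(p),\qquad-\log\det X=p\log a+o_P(p),\qquad v^\top Xv\ge1/a-o_P(1).$$

**Step 3: the excess loss.** Put $b=1+1/\theta<a$ and

$$T=b+(1+\theta)(\psi(a)-\psi(b))=(1+\theta)(\psi(a)+\log b).$$

Since $\psi'(b)=1/(1+\theta)$, strict convexity gives $T>a$. Since $\psi'\le1$, the matrix

$$S=\Sigma_0^{1/2}\big(bI+p(\psi(a)-\psi(b))vv^\top\big)\Sigma_0^{1/2}\succeq bI+p(T-b)vv^\top$$

is feasible. Step 2 therefore yields $\mathcal R_\rho(X)\ge p(T/a+\log a)-o_P(p)$.

On the other hand, apply (18) to $I/T$ with $\beta=T(1-1/p)/(1+\theta)$. This gives $\mathcal R_\rho^\circ\le p(1+\log T)+o(p)$. The excess loss is thus at least $p\,\psi(T/a)-o_P(p)$, a contradiction. ∎

### B.8 Proof of Theorem 4

For $q\ge0$, put

$$r^{(q)}=\operatorname{diag}\big(\widetilde M^{-1}(\operatorname{diag}(y)\widetilde M^{-1})^q\big),\qquad\pi^{(0)}=\mathbf 1,\qquad\pi^{(q+1)}=y\circ r^{(q)}.$$

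On $\mathcal E$, the measure $\nu_y$ is supported on $[-1/\underline m,1/\underline m]$, and its moment of order $q+1$ is $\langle y,r^{(q)}\rangle/p$. Define

$$\Psi_{q,i}=\pi_i^{(q)}+\sum_{l=1}^q\sum_jk_{ij}\big(\lambda_ir_i^{(q-l)}\pi_j^{(l)}-\lambda_jr_j^{(q-l)}\pi_i^{(l)}\big).$$

The vector $\Psi_q$ is a function of $r^{(0)},\dots,r^{(q-1)}$. Since $|k_{ij}|(\lambda_i+\lambda_j)\le C/(nh)$, it is $C_q/h$-Lipschitz on the boxes $|r_i^{(l)}|\le\underline m^{-l-1}$. These boxes contain the true values.

At level $q$, use the bandwidth $h_q=n^{-3^{-q}/2}$. Let $\widehat\Psi_q$ be $\Psi_q$ evaluated at the earlier estimates. Let $\widehat r^{(q)}$ be the projection of $\mathcal A_1^{-1}\widehat\Psi_q$ onto its box. We claim that

$$\mathbb E\|\widehat r^{(q)}-r^{(q)}\|^2\le C_q\,p\,h_q.\tag{24}$$

Put $u=r^{(q)}-\mathcal A_1^{-1}\widehat\Psi_q$. Apply Lemma 3 with $a=1$, $g=w\circ u$ and $z=-ty$, for complex $t$ with $|t|=\underline m/2$. The vectors $r$ and $\pi$ of that lemma have Taylor coefficients $r^{(l)}$ and $\pi^{(l)}$ in $t$. By Cauchy's formula, the bound of the lemma also holds for the coefficient $\Gamma^{(q)}$ of $t^q$, with a constant $C_q$. Expanding $\Gamma$ gives

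$$\mathcal A_1u=-\Gamma^{(q)}+(\bar b-b)\circ r^{(q)}+\Psi_q-\widehat\Psi_q.$$

As in Section B.4, it follows that

$$\mathbb E\|u\|^2\le C_q\big(ph_q+\mathbb E\|\Psi_q-\widehat\Psi_q\|^2\big).$$

The last term vanishes for $q=0$. For $q\ge1$, induction bounds it by $C_qh_q^{-2}ph_{q-1}=C_qph_q$. This proves (24).

We finish by moment matching, as in Kong and Valiant (2017). Choose a probability measure $\widehat\nu_y$ on $[-1/\underline m,1/\underline m]$ whose first $q$ moments are closest to the estimates $\langle y,\widehat r^{(l)}\rangle/p$, $0\le l<q$.

By Jackson's theorem, every 1-Lipschitz function on this interval is within $C/q$ of a polynomial of degree $q$. The nonconstant coefficients of that polynomial are bounded by $C_q$. Thus (24) gives

$$\mathbb E\big[1_{\mathcal E}W_1(\widehat\nu_y,\nu_y)\big]\le C/q+C_q\sqrt{h_q}.$$

Let $q=q_n$ tend to infinity slowly enough that the right side tends to zero. ∎

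### B.9 Proof of Corollary 1

Put $Y=X-\tau\Sigma$. Then $\mathcal J(d)$ is an observable term plus $\sup_{S\in\mathcal U}\langle Y,S\rangle$. Let $\nu$ be the empirical eigenvalue distribution of $Y\Sigma_0$. By von Neumann's trace inequality, this supremum equals

$$p\sup_{T\in\mathcal T}\int_0^1F_T^{-1}(t)F_\nu^{-1}(t)\,dt,$$

where $F_T^{-1}$ and $F_\nu^{-1}$ are the quantile functions of the two spectra. This expression is $Kp$-Lipschitz in $\nu$ for $W_1$.

We have $Y=V\operatorname{diag}(y_i/\lambda_i)V^\top$ with $y_i=1/d_i-\tau\lambda_i^2d_i$. On $\mathcal E$, $|y_i|\le K+\overline m^2K^2$. Truncate $y$ at this level and rescale it to $[-1,1]^p$. Theorem 4 then provides an estimate $\widehat{\mathcal J}$ such that

$$\mathbb E\big[1_{\mathcal E}|\widehat{\mathcal J}(d)-\mathcal J(d)|\big]\le C_Kp\delta_n$$

for every rule $d=d(\lambda)\in[1/K,K]^p$.

Let $\widehat d$ minimize $\widehat{\mathcal J}$ over a finite grid of mesh $\delta_n$. On $\mathcal E$, rounding $d'$ to this grid changes $\mathcal J$ by at most $C_Kp\delta_n$. Applying the last display to $\widehat d$ and to the rounded $d'$ proves the first claim.

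For the second claim, take $y_i=1/d_i$. On $\mathcal E$, the spectrum of $\Sigma(d)^{-1}\Sigma_0$ lies in $[1/(K\overline m),K/\underline m]$. Extend $\ell$ from this interval to a Lipschitz function on $\mathbb R$, and repeat the argument. ∎
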